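# Spurious Stable Portfolios in the High Dimensional Vector Error Correction Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalised rows of an estimated cointegration matrix have been proposed as stable portfolios. We ask what these portfolios look like when there is no cointegration and the number of assets $p$ is proportional to the number of observations $T$. For $p<T$, the training path of a least squares row is a stationary Gaussian ARMA(2,1) process with double root $(T-p)/(T+p)$, up to a total squared error that is bounded in probability. Its law is contiguous to the ARMA law for every innovation covariance, so no test on the path separates the two consistently. We also find the training and testing volatilities in closed form on both sides of $p=T$. Both are of order $p^{-1/2}$ even with a market factor, although the portfolio is a random walk once training ends.

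## 1 Introduction

Let $Y_t\in\mathbb R^p$ hold the prices of $p$ assets at time $t$, measured from their starting values so that $Y_0=0$, and write $\Delta Y_t=Y_t-Y_{t-1}$. Times $t\in[T]=\{1,\dots,T\}$ form the training period and later times form the testing period. A portfolio is a row vector $\alpha$ with $\|\alpha\|_1=1$, and its value is $\alpha Y_t$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_j$ for the $j$-th coordinate vector.

In this paper, we take prices with no cointegration and identify the portfolio that an estimated error correction equation produces. When $p/T$ stays inside $(0,1)$, its rescaled training path $V$ imitates a stationary Gaussian process $Z$ with
$$\operatorname{Corr}(Z_t,Z_{t+h})=\Big(\frac{T-p}{T+p}\Big)^h\Big(1-\frac{hp}{T+p}\Big),\qquad h\ge0 .$$
The imitation extends to the whole path: every property that $Z$ has with probability tending to one, $V$ has too.

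### 1.1 VECM and a motivation for studying rank zero

We consider the Vector Error Correction Model (VECM)
$$\Delta Y_t=\Pi Y_{t-1}+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\Sigma)\ \text{iid}.\tag{1}$$
Yang and Shestopaloff (2023) follow Liang and Schienle (2019) in starting from the least squares pre-estimate
$$\tilde\Pi=AB^\top(BB^\top)^{-1},\qquad A=[\Delta Y_1,\dots,\Delta Y_T],\quad B=[Y_0,\dots,Y_{T-1}].\tag{2}$$
We read the inverse as the Moore–Penrose inverse when $BB^\top$ is singular. They take a QR decomposition $\tilde\Pi=\tilde R^\top\tilde S^\top$, re-estimate $\tilde R$ under a Spike-and-Slab Lasso (SSL) prior, and normalise each surviving row of the resulting estimate of $\Pi$. For S&P 500 stocks with $p=405$ and $T=374$, they report three portfolios with volatilities between 0.3 and 1.1. The index has 18.4 in training and 10.8 in testing.

Normalisation discards the size of a row, so a row made entirely of estimation error still gives a portfolio. This suggests our question. What is
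$$\alpha_i=\tilde\Pi_i/\|\tilde\Pi_i\|_1\tag{3}$$
when $\Pi=0$, and can its performance reveal that it is spurious? Here $\tilde\Pi_i$ is row $i$ of $\tilde\Pi$. Section 3.1 relates $\alpha_i$ to the penalised estimate.

### 1.2 Literature Review

Spurious regression in fixed dimension was described by Granger and Newbold (1974) and explained by Phillips (1986). The fitted series there has a Brownian scaling limit, and the effect of fitting on unit root tests is a shift of critical values (Phillips and Ouliaris, 1990).

The closest work in proportional dimension concerns eigenvalues. Onatski and Wang (2018) show that the squared canonical correlations between $\Delta Y_t$ and $Y_{t-1}$ follow a Wachter law, which explains the over-rejection of Johansen's test. For $p\le T/2$ their limiting mean is $2p/(T+p)$, and the variance of our process $Z$ agrees with it. Bykhovskaya and Gorin (2022) find the limit of the largest correlations for a modified statistic and build a valid test. These results do not give the law of a fitted series, which is our object.

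Our ridge-type approximation has precedents. It has the form suggested by the convex Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015). Dereziński, Liang, Liao and Mahoney (2020) use the same ridge matrix to approximate the mean of a random projection. They need stable rank larger than the number of regressors, whereas a random walk covariance has bounded stable rank. We start from a Kac–Rice calculation (Azaïs and Wschebor, 2009), a method applied to empirical risk minimisers by Asgari, Montanari and Saeed (2025). To obtain contiguity, we keep its determinant and all its constants exact.

Training and testing risk have been compared for Markowitz and minimum variance portfolios, for example by El Karoui (2010) and Chang, Ding, Shi and Zhang (2026). Our calculation for $p>T$ is of the kind used for ridgeless regression (Hastie, Montanari, Rosset and Tibshirani, 2022).

### 1.3 Organisation

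Section 2 gives the exact distribution of the training path, followed by its asymptotic analysis. Section 3 applies this to portfolio volatility, and section 4 concludes. Two derivations are placed in the appendix.

## 2 Methodology

### 2.1 The training path and its stationary counterpart

From now on $\Pi=0$ and $\Sigma$ is any positive definite matrix. Fix $i\in[p]$ and put
$$n=T-1,\qquad c=p/T,\qquad \sigma_i^2=\Sigma_{ii},\qquad \xi_t=\varepsilon_{t,i}/\sigma_i .$$

**Definition 1 (Training path).** The training path $V\in\mathbb R^n$ has entries $V_t=\tilde\Pi_iY_t/\sigma_i$. It is a positive multiple of $(\alpha_iY_t)_{t\in[n]}$.

**Definition 2 (Stationary counterpart).** For $c<1$ let $\phi=(1-c)/(1+c)$. Given an iid $N(0,1)$ sequence $(g_t)_{t\in\mathbb Z}$ independent of $(\xi_t)$, define
$$Z_t=(1-\phi)\sum_{k\ge0}\phi^k\Big\{\xi_{t+1+k}+\sqrt{\phi/2}\,(g_{t-k}-g_{t+1+k})\Big\},\qquad Z=(Z_t)_{t\in[n]}.\tag{4}$$

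We may read $Z_t$ as a discounted average of the *future* returns of asset $i$, plus independent noise. Summing geometric series gives, for $h\ge 0$,
$$\operatorname{Cov}(Z_t,Z_{t+h})=(1-\phi)\phi^h\Big(1-\frac{(1-\phi)h}{2}\Big),\qquad \operatorname{Var}(\Delta Z_t)=(1-\phi)^2(2+\phi).\tag{5}$$
Thus $(Z_t)$ is ARMA(2,1) with a double autoregressive root $\phi$.

If $p\ge n$, the regression interpolates and $V_t=\xi_{t+1}$ is exactly white noise. The rest of this section concerns the other side.

**Assumption 3 (Proportional regime).** For a fixed $c_0>0$ we have $c\in[c_0,1-c_0]$, and $T$ is sufficiently large in terms of $c_0$.

The positive constants $C$ and $\gamma$ depend only on $c_0$ and may change between occurrences.

### 2.2 Exact distribution of the training path

Let $L$ be the $n\times n$ cumulative sum matrix, let $D=L^{-1}$ be the difference matrix, and let $K=LL^\top$. The eigenvalues of $K^{-1}=D^\top D$ are
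$$\ell_j=2-2\cos\frac{(2j-1)\pi}{2n+1}\in(0,4),\qquad j\in[n].$$
At least $(2n-1)/3$ of them satisfy $\ell_j\ge1$. Write
$$\xi=(\xi_1,\dots,\xi_T),\qquad x=(\xi_2,\dots,\xi_T),\qquad e=(\xi_1,\dots,\xi_n),\qquad y=Le .$$

Choose $Q$ with $Q\Sigma Q^\top=I$ and first row $\mathbf 1_i^\top/\sigma_i$. The vectors $Q\varepsilon_t$, $t\in[n]$, are the rows of $[e,W]$, where $W$ is an $n\times(p-1)$ standard Gaussian matrix independent of $\xi$. The path $V$ is the projection of $x$ onto the columns of $L[e,W]$. Writing the coefficients in polar form,
$$V=L(\hat ae+\hat bWu),\qquad \tilde\Pi_i^\top=\sigma_iQ^\top\binom{\hat a}{\hat bu},\qquad \hat b>0,\ \|u\|=1.\tag{6}$$
In particular, the law of $V$ does not depend on $\Sigma$.

We shall replace $W$ by one vector and one scalar. For $\lambda>0$ put $G=(I+\lambda D^\top D)^{-1}$ and $H=I-G$. Then
$$H=(I+K/\lambda)^{-1},\qquad HL=\lambda GD^\top,\qquad L^\top HL=\lambda(I+\lambda DD^\top)^{-1}.\tag{7}$$
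For $g\in\mathbb R^n$ and $\theta=(a,b,\lambda)$ with $b>0$, define
$$v^\theta=Gx+aHy+bHLg,\qquad \rho=L^\top(x-v^\theta),\qquad \eta=g+\frac{\rho}{\lambda b}.\tag{8}$$
By (7), $v^\theta=L(ae+b\eta)$. The least squares residual is orthogonal to $y$ and to the fit, so we consider
$$F_1=y^\top(x-v^\theta)=e^\top\rho,\qquad F_2=(v^\theta)^\top(x-v^\theta)=aF_1+b\,\eta^\top\rho.\tag{9}$$

Put $\tilde H=H-Hyy^\top H/(y^\top Hy)$. The equations $F_1=F_2=0$ are equivalent to
$$a=\frac{y^\top H(x-bLg)}{y^\top Hy},\qquad k_0+k_1b-k_2b^2=0,\tag{10}$$
where
$$k_0=(x-\tilde Hx)^\top\tilde Hx,\qquad k_1=(2\tilde Hx-x)^\top\tilde HLg,\qquad k_2=\|\tilde HLg\|^2 .$$
The eigenvalues of $\tilde H$ lie in $[0,1)$ and its kernel is spanned by $y$. Hence $k_0,k_2>0$ for almost every $(\xi,g)$, and (10) has exactly one solution with $b>0$.

For a smooth $\mathbb R^k$-valued map $F$, the symbol $\delta(F)\,dz$ denotes the vague limit of $(2\epsilon)^{-k}\mathbb 1\{\|F\|_\infty<\epsilon\}\,dz$ as $\epsilon\downarrow0$, on the open set where $F$ has full rank. By the coarea formula, it obeys the usual change of variables rule. Solving $F=0$ for $k$ coordinates $z'$ contributes the factor $|\det\partial F/\partial z'|^{-1}$.

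**Lemma 4 (Exact law).** Let $3\le p<n$. Let $m_p$ be the sum of the principal $p\times p$ minors of $K$, and put $q(\lambda)=\lambda^{-p}m_p/\det(I+K/\lambda)$. On an extension of the probability space there are $g\in\mathbb R^n$ and $\hat\lambda>0$ such that $V=v^{\hat\theta}$ with $\hat\theta=(\hat a,\hat b,\hat\lambda)$, and $(\xi,g,\hat\theta)$ has law
$$\psi(\xi)\psi(g)\,\frac{2q(\lambda)\,\mathcal N(e,\eta,\rho)^2}{\lambda b}\,\delta(F_1,F_2)\,d\xi\,dg\,d\theta.\tag{11}$$
Here $\psi$ is the standard Gaussian density, and $\mathcal N$ is a deterministic function that is a seminorm in each argument and satisfies $\mathcal N(e,\eta,\rho)\le\|e\|\|\eta\|\|\rho\|$. Equivalently, $(\hat a,\hat b)$ solves (10) and $(\xi,g,\hat\lambda)$ has density
$$\psi(\xi)\psi(g)\,\frac{2q(\lambda)\,\mathcal N(e,\eta,\rho)^2}{\lambda\,(y^\top Hy)\,(k_0+k_2b^2)}.\tag{12}$$

The derivation is in appendix A.1.

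### 2.3 Asymptotic Analysis

The plan is to show that $g$ is nearly standard Gaussian and that $\hat\theta$ is close to
$$\theta_0=(a_0,b_0,\lambda_0)=\Big(-(1-\phi),\ \frac{1-\phi^2}{\sqrt{2\phi}},\ \frac{\phi}{(1-\phi)^2}\Big).$$
Fix $\gamma_0>0$, depending only on $c_0$, smaller than half of each of $1$, $b_0$, $\lambda_0$ and $\operatorname{Var}(\Delta Z_t)$. Let $\Theta$ be the ball of radius $\gamma_0$ about $\theta_0$. By (7), the linear maps from $(\xi,g)$ to $v^\theta$, $\rho$ and $\eta$ are bounded and Lipschitz in $\theta\in\Theta$ in operator norm, uniformly in $n$.

Let $\nu(d\lambda)=\mathcal Z^{-1}q(\lambda)(1+4\lambda)^3\lambda^{-2}d\lambda$, where $\mathcal Z$ makes $\nu$ a probability measure. Appendix A.2 shows that $\operatorname{tr}G=nc+O(1)$ at $\lambda_0$, and that for $1\le M\le\sqrt n$,
$$\sup_\lambda q(\lambda)\le\frac C{\sqrt n},\qquad \mathcal Z\le\frac Cn,\qquad \nu\Big(|\lambda-\lambda_0|\ge\frac M{\sqrt n}\Big)\le Ce^{-\gamma M^2}.\tag{13}$$
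Under the reference law $\mathbb P_0$, let $\xi$, $g$ and $\hat\lambda$ be independent, the first two standard Gaussian and $\hat\lambda\sim\nu$. Define $(\hat a,\hat b)$ by (10), put $V=v^{\hat\theta}$, and extend $\xi$ and $g$ to iid sequences on $\mathbb Z$.

We use two standard inequalities for a standard Gaussian vector. A $1$-Lipschitz function of it deviates from its mean by $s$ with probability at most $2e^{-s^2/2}$. In dimension $O(n)$, a quadratic form with bounded operator norm deviates from its mean by $M\sqrt n$ with probability at most $2e^{-\gamma M^2}$ for $M\le\sqrt n$ (the Hanson–Wright inequality; Rudelson and Vershynin, 2013).

**Lemma 5 (Boundary effects).** There is $\kappa<1$, depending only on $c_0$, such that with $U_t=\sum_{k\in\mathbb Z}\kappa^{|k|}(|\xi_{t+k}|+|g_{t+k}|)$ we have, for all $\theta\in\Theta$ and $t\in[n]$,
$$|v_t^\theta-Z_t|\le C\big(\kappa^tU_0+\kappa^{n-t}U_n+\|\theta-\theta_0\|U_t\big),\tag{14}$$
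$$\Big|\sum_{s\le t}(v_s^\theta-Z_s)\Big|\le C\big(U_0+U_n+\|\theta-\theta_0\|U_t\big).\tag{15}$$

*Proof.* Put $h_t=a\xi_t+bg_t$ and write $\lambda=f/(1-f)^2$ with $f\in(0,1)$. By (7),
$$(I+\lambda D^\top D)v^\theta=x+\lambda D^\top(ae+bg).$$
Away from the two ends this reads $v_t+\lambda(2v_t-v_{t-1}-v_{t+1})=\xi_{t+1}+\lambda(h_t-h_{t+1})$. Its stationary solution on $\mathbb Z$ is
$$Z_t^\theta=\frac{1-f}{1+f}\sum_{k\in\mathbb Z}f^{|k|}\xi_{t+1+k}+\frac f{1+f}\sum_{k\ge0}f^k(h_{t-k}-h_{t+1+k}).\tag{16}$$
At $\theta_0$ the coefficients of $\xi_t,\xi_{t-1},\dots$ cancel and we obtain (4). Comparing the equations at $t=1$ and $t=n$ gives, on $[n]$,
$$v^\theta-Z^\theta=\lambda G\big\{-Z_0^\theta\mathbf 1_1+(h_{n+1}-\Delta Z^\theta_{n+1})\mathbf 1_n\big\}.\tag{17}$$

Choose $\kappa<1$ above the supremum of $2\lambda/(1+2\lambda)$ over $\Theta$ and $c$. This ratio exceeds $f$. We have $G^{-1}=(1+2\lambda)(I-J)$, where $J$ is tridiagonal and non-negative with row sums at most $2\lambda/(1+2\lambda)$. The Neumann series gives $0\le G_{st}\le\kappa^{|s-t|}$, which bounds (17).

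The filter coefficients of $Z^\theta-Z$ are $O(\|\theta-\theta_0\|\kappa^{|k|})$, so (14) follows. For every $\theta$, the coefficients in (16) sum to one on $\xi$ and to zero on $g$. Those of $Z^\theta-Z$ therefore sum to zero, and its partial sums telescope to $O(\|\theta-\theta_0\|(U_0+U_t))$. This gives (15). ∎

**Lemma 6 (Comparison with the reference law).** Let $\mathcal W$ be the density of the true law of $(\xi,g,\hat\lambda)$ with respect to $\mathbb P_0$.

(a) $\mathbb E_0\mathcal W^2\le C$.

(b) For $1\le M\le\gamma_0\sqrt n$, the event
$$\mathcal G_M=\Big\{\|\hat\theta-\theta_0\|<\tfrac M{\sqrt n},\quad \big|\tfrac1n\|DV\|^2-\operatorname{Var}(\Delta Z_t)\big|<\tfrac M{\sqrt n},\quad \|\xi\|^2+\|g\|^2<3n\Big\}$$
fails with probability at most $Ce^{-\gamma M^2}$ under both laws.

(c) $\mathbb E_0|\mathcal W-1|\to0$.

*Proof.* (a) By (12),
$$\mathcal W=\frac{2\mathcal Z\lambda\,\mathcal N(e,\eta,\rho)^2}{(1+4\lambda)^3(y^\top Hy)(k_0+k_2b^2)}\quad\text{at }\theta=\hat\theta.\tag{18}$$
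By (9), $\eta\perp\rho$, so $\|g\|^2=\|\eta\|^2+\|\rho\|^2/(\lambda b)^2$. Hence $\mathcal N\le\lambda b\|e\|\|g\|^2/2$. By (7), $y^\top Hy\ge\lambda\|e\|^2/(1+4\lambda)$.

The singular values of $HL$ are $\lambda\sqrt{\ell_j}/(1+\lambda\ell_j)$, which is at least $\lambda/(1+4\lambda)$ when $\ell_j\ge1$. The matrix $\tilde HL$ differs from $HL$ by rank one. Thus $k_2\ge\lambda^2(1+4\lambda)^{-2}\|Pg\|^2$ for an orthogonal projection $P$ of rank at least $n/2$ that depends only on $(\xi,\lambda)$. With (13),
$$\mathcal W\le\frac{C\|g\|^4}{n\|Pg\|^2}.$$
Cauchy–Schwarz and the moments of chi-squared variables give (a).

(b) By (a), $\mathbb P(\cdot)\le C\,\mathbb P_0(\cdot)^{1/2}$, so it suffices to work under $\mathbb P_0$. The system (10) is determined by $y^\top Hy$, by $y^\top HLg$, and by the inner products among $x,Hx,Hy,HLg$. Each is a quadratic form in $(\xi,g)$ whose matrix is bounded and Lipschitz in $\lambda$ near $\lambda_0$. By (13) and Hanson–Wright, outside an event of probability $Ce^{-\gamma M^2}$ we have $\|\xi\|^2+\|g\|^2<3n$, $|\hat\lambda-\lambda_0|<M/\sqrt n$, and each form is within $CM\sqrt n$ of its mean at $\lambda_0$.

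The first two means are $\lambda_0\operatorname{tr}G$ and $0$. Identity (17) is affine in $(a,b)$, so it applies separately to $Gx$, $Hy$ and $HLg$. Each of these vectors differs from its counterpart in (16) by $O(1)$ in mean squared norm. The remaining means may therefore be computed from (16) with error $O(\sqrt n)$.

Write $\approx$ for equality up to $O(M/\sqrt n)$. We obtain
$$\frac{y^\top Hy}n\approx\frac\phi{1-\phi^2},\qquad\frac{x^\top Hy}n\approx-\frac\phi{1+\phi},\qquad\frac{y^\top HLg}n\approx0 .$$
So we may replace $\tilde HLg$ by $HLg$, and $x-\tilde Hx$ by $Gx+a_0Hy$. The stationary counterpart of the latter is $(1-\phi)\sum_{k\ge0}\phi^k\xi_{t+1+k}$. Consequently
$$\frac{k_0}n\approx(1-\phi)-\frac{1-\phi}{1+\phi},\qquad\frac{k_1}n\approx0,\qquad\frac{k_2}n\approx\frac{2\phi^2}{(1+\phi)^2(1-\phi^2)}.$$
When $M/\sqrt n$ is below a small constant, (10) gives $\hat b\approx b_0$ and $\hat a\approx a_0$. The same argument applies to the quadratic form $\|Dv^\theta\|^2$. Rescaling $M$ by a constant proves (b).

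(c) By (18), (13) and the estimates just obtained, $\mathcal W=(1+o_P(1))\,w_n\,n^{-3}\mathcal N^2$ under $\mathbb P_0$, with $w_n$ deterministic and bounded. The properties of $\mathcal N$ show that replacing $\hat\theta$ by $\theta_0$ changes $n^{-3/2}\mathcal N$ by $o_P(1)$. They also show that, at $\theta_0$, this function of $(\xi,g)$ is bounded and $Cn^{-1/2}$-Lipschitz on the ball of radius $\sqrt{3n}$.

Gaussian concentration, applied to a Lipschitz extension from that ball, gives $\mathcal W-w_n'\to0$ in probability for a bounded deterministic $w_n'$. By (a) the convergence holds in $L^1$. Since $\mathbb E_0\mathcal W=1$, we have $w_n'\to1$. ∎

**Theorem 7 (Pathwise approximation).** Under Assumption 3, the sequence $(g_t)$ in Definition 2 can be chosen, on an extension of the probability space, so that
$$\sum_{t\in[n]}(V_t-Z_t)^2=O_P(1),\qquad\max_{t\in[n]}\Big|\sum_{s\le t}(V_s-Z_s)\Big|=O_P(1),$$
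$$\max_{\log^2T\le t\le n-\log^2T}|V_t-Z_t|=O_P\Big(\sqrt{\frac{\log T}{T}}\Big).$$

*Proof.* The vector $\xi$ has the same law under $\mathbb P$ and $\mathbb P_0$. By Lemma 6(c), a maximal coupling conditional on $\xi$ gives a standard Gaussian vector, independent of $\xi$, that equals the $g$ of Lemma 4 with probability tending to one. Extend it independently to $\mathbb Z$ and use it in (4). On the event of equality, apply Lemma 5 at $\hat\theta$. The claims follow from $\|\hat\theta-\theta_0\|=O_P(n^{-1/2})$, $\mathbb EU_t^2\le C$ and $\max_{t\in[n]}U_t=O_P(\sqrt{\log n})$. ∎

Two nearby random paths can still have mutually singular laws, so Theorem 7 leaves room for a test that separates them. Our main result removes this possibility.

**Theorem 8 (Contiguity to a stationary process).** Under Assumption 3, there are $C,\gamma>0$, depending only on $c_0$, such that for every $\Sigma$ and every Borel set $\mathcal B\subset\mathbb R^n$,
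$$\mathbb P(V\in\mathcal B)\le C\,\mathbb P(Z\in\mathcal B)^\gamma+Ce^{-\gamma T}.\tag{19}$$

*Proof.* By outer regularity of the law of $Z$, we may assume that $\mathcal B$ is open. Let $1\le M\le\gamma_0\sqrt n$ and $\Theta_M=\{\|\theta-\theta_0\|<M/\sqrt n\}$.

**1. The constraints have a bounded density given the path.** Fix $\theta\in\Theta$, work under $\mathbb P_0$, and condition on $v^\theta=v$. By (8),
$$bg=Dv-ae-L^\top(x-v)/\lambda .$$
Hence $\xi$ is conditionally Gaussian, and its precision matrix $\Omega$ satisfies
$$\xi^\top\Omega\xi=\|\xi\|^2+b^{-2}\|ae+L^\top x/\lambda\|^2\le C(\|\xi\|^2+x^\top Kx).\tag{20}$$

The variable $F_2=v^\top x-\|v\|^2$ is conditionally Gaussian. The vector $\xi'=(0,D^\top Dv)$ has $\xi'^\top\Omega\xi'\le C\|Dv\|^2$. By Cauchy–Schwarz,
$$\operatorname{Var}(F_2\mid v)\ge\frac{(v^\top D^\top Dv)^2}{\xi'^\top\Omega\xi'}\ge\gamma\|Dv\|^2 .$$

Next take $\xi_1=0$ in (20), with $x$ in the span of the eigenvectors having $\ell_j\ge1$. This shows that at least $(2n-1)/3$ eigenvalues of $\Omega^{-1}$ exceed $\gamma$. Condition further on $F_2$ and on $\sum_{t\in[T]}\xi_t$. The covariance changes by rank at most two, so at least $n/2$ of its eigenvalues $\mu_j$ still exceed $\gamma$. Now
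$$F_1=\tfrac12\Big(\sum_{t\in[T]}\xi_t\Big)^2-\tfrac12\|\xi\|^2-e^\top L^\top v .$$
Conditionally, this is a constant plus $\sum_j(-\mu_j\zeta_j^2/2+d_j\zeta_j)$, with $\zeta_j$ iid $N(0,1)$ and some numbers $d_j$. Its characteristic function at $s$ has modulus at most
$$\prod_j(1+\mu_j^2s^2)^{-1/4}\le(1+\gamma^2s^2)^{-n/8}.$$
Fourier inversion bounds its density by $C/\sqrt n$. Therefore the conditional density of $(F_1,F_2)$ given $v^\theta=v$ is at most $C/(\sqrt n\,\|Dv\|)$.

**2. Removing the constraints.** Regard $\mathcal G_M$ as an open set of values of $(\xi,g,\theta)$. On it $\|Dv^\theta\|^2>\gamma_0n$, and the fraction in (11) is at most $Cn^{5/2}$. A vague limit gives an open set at most the lower limit of the approximating masses. Thus
$$\mathbb P(V\in\mathcal B,\mathcal G_M)\le Cn^{5/2}\liminf_{\epsilon\downarrow0}\int_{\Theta_M}\frac{\mathbb P_0\big(v^\theta\in\mathcal B,\ \|Dv^\theta\|^2>\gamma_0n,\ |F_1|<\epsilon,\ |F_2|<\epsilon\big)}{4\epsilon^2}\,d\theta .$$
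By step 1 the integrand is at most $Cn^{-1}\mathbb P_0(v^\theta\in\mathcal B)$. The volume of $\Theta_M$ is $CM^3n^{-3/2}$. The powers of $n$ cancel, leaving
$$\mathbb P(V\in\mathcal B,\mathcal G_M)\le CM^3\sup_{\theta\in\Theta_M}\mathbb P_0(v^\theta\in\mathcal B).\tag{21}$$

**3. Comparing two Gaussian laws.** Let $\Sigma_\theta$ and $\Sigma_Z$ be the covariance matrices of $v^\theta$ and $Z$ under $\mathbb P_0$. Both have norm at most $C$. The $\xi$ filter in (4) has gain at least $c$ at every frequency, so $\Sigma_Z\succeq c^2I$.

For a vector $d$, let $\varsigma$ be the standard deviation of $d^\top v^\theta$. Its $g$ part gives $\varsigma\ge\lambda b\|DGd\|$, and its $\xi$ part gives $\varsigma\ge\|Gd\|-\lambda|a|\|DGd\|$. Hence $(1+|a|/b)\varsigma\ge\|d\|/(1+4\lambda)$, and $\Sigma_\theta\succeq\gamma I$. For $\theta\in\Theta_M$, (14) gives
$$\|\Sigma_\theta-\Sigma_Z\|_F^2\le C\,\mathbb E_0\|v^\theta-Z\|^2\le CM^2 .$$

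The eigenvalues $r_j$ of $\Sigma_Z^{-1}\Sigma_\theta$ therefore lie in $[1/C,C]$ and satisfy $\sum_j(r_j-1)^2\le CM^2$. Let $\mathcal L$ be the density of the law of $v^\theta$ with respect to that of $Z$. For a small constant $s>0$,
$$\mathbb E\,\mathcal L(Z)^{1+s}=\prod_jr_j^{-s/2}(1+s-sr_j)^{-1/2}\le e^{CM^2},$$
because the logarithm of each factor is $O((r_j-1)^2)$. Hölder's inequality, (21) and Lemma 6(b) yield
$$\mathbb P(V\in\mathcal B)\le Ce^{-\gamma M^2}+Ce^{CM^2}\,\mathbb P(Z\in\mathcal B)^\gamma .$$
Take $M^2=\min\{\gamma_0^2n,\ -\tfrac{\gamma}{2C}\log\mathbb P(Z\in\mathcal B)\}$. If this is below one, (19) holds by enlarging $C$. Otherwise the last display gives (19) with new constants. ∎

**Corollary 9 (Stationarity diagnostics).** Under Assumption 3:

(a) Any sequence of tests that accepts $Z$ with probability tending to one also accepts $V$ with probability tending to one. If its rejection probability under $Z$ decays faster than every power of $T$, it accepts the paths of all $p$ rows simultaneously with probability tending to one.

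(b) The KPSS level stationarity statistic (Kwiatkowski et al., 1992), with Bartlett bandwidth $l\to\infty$ and $l=o(\sqrt T)$, has its standard null limit when applied to $(\alpha_iY_t)_{t\in[n]}$.

*Proof.* Part (a) follows from (19) and a union bound. For (b), the statistic is scale invariant, so we may apply it to $V$. Its numerator is $n^{-2}$ times the sum of the squared partial sums of the centred path. Its denominator is a quadratic form of norm $O(l/n)$. By Theorem 7, replacing $V$ by $Z$ changes these by $O_P(n^{-1/2})$ and $O_P(l/\sqrt n)$. Finally, $Z$ is a stationary Gaussian ARMA process with long-run variance one. ∎

## 3 Application to stable portfolio

### 3.1 Portfolio construction

The second stage of Yang and Shestopaloff (2023) regresses each $\Delta Y_{t,j}$ on the standardised coordinates of $\tilde S^\top Y_{t-1}$. For the asset listed first, the prior can decide whether a portfolio is reported, but cannot change which one.

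**Lemma 10 (First Bayesian portfolio).** Let $p\le n$. In the second stage, scale the regressors to a common length and omit centring. Suppose the prior density of the first column $r$ is a mixture of densities proportional to $\exp\{-\sum_k\operatorname{pen}(|r_k|)\}$, with $\operatorname{pen}$ concave, non-decreasing and zero at zero. Then every non-zero posterior mode of that column gives the portfolio $\alpha_1$.

The condition holds for the SSL prior, with a fixed or a Beta distributed mixing weight.

*Proof.* Take the common length to be one. Since $\tilde R$ is upper triangular, the first regressor is $\pm V/\|V\|$, where $V$ is the path for $i=1$. If $r$ has fitted vector $f$, then $\|f\|\le\|r\|_1$. Replace $r$ by $(\pm\|f\|,0,\dots,0)$, whose fit is $\|f\|V/\|V\|$. The prior density does not decrease, because $\operatorname{pen}$ is subadditive and non-decreasing. The residual sum of squares is a constant plus $\|f\|^2-2\sigma_1V^\top f$. It strictly decreases unless $f$ was already a non-negative multiple of $V$. The regressors are linearly independent, so the fit determines the portfolio. ∎

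Any asset may be listed first, so each $\alpha_i$ is the only candidate for the first Bayesian portfolio under some ordering.

### 3.2 Main Results

Define the training and testing volatilities by
$$s_{\rm tr}^2(i)=\frac1n\sum_{t\in[n]}(\alpha_i\Delta Y_t)^2,\qquad s_{\rm te}^2(i)=\alpha_i\Sigma\alpha_i^\top .$$
The second is the variance of a testing return given the training data. We write $\simeq$ when a ratio tends to one in probability.

**Theorem 11 (Volatility for $p<T$).** Let $\tau$ be the harmonic mean over $j$ of $(\Sigma^{-1})_{jj}^{-1/2}$, the standard deviation of return $j$ given all other returns. Suppose Assumption 3 holds and $\tau^2\|\Sigma^{-1}\|=o(p/\log p)$. Then, simultaneously for all $i\in[p]$,
$$s_{\rm tr}^2(i)\simeq\frac{\pi\tau^2}{4p}(1-c)(3+c),\qquad s_{\rm te}^2(i)\simeq\frac{\pi\tau^2}{4p}(3-c^2).$$

*Proof.* Put $\beta=\tilde\Pi_i^\top/\sigma_i$. By (6), $\beta^\top\Sigma\beta=\hat a^2+\hat b^2$ and $\sum_{t\in[n]}(\beta^\top\Delta Y_t)^2=\|DV\|^2$. Lemma 6(b) with $M=\log T$ controls both, except with probability $o(1/p)$.

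Rotation invariance of $W$ makes $u$ uniform on its sphere. Write $u=\zeta'/\|\zeta'\|$ with $\zeta=(\zeta_1,\zeta')\sim N(0,I_p)$. Then
$$\beta=\frac{\hat b}{\|\zeta'\|}Q^\top\zeta+\Big(\hat a-\frac{\hat b\zeta_1}{\|\zeta'\|}\Big)\frac{\mathbf 1_i}{\sigma_i},\qquad Q^\top\zeta\sim N(0,\Sigma^{-1}).$$
The variable $\|Q^\top\zeta\|_1$ has mean $\sqrt{2/\pi}\,p/\tau$ and Lipschitz constant at most $\sqrt{p\|\Sigma^{-1}\|}$. Also $1/\sigma_i\le\|\Sigma^{-1}\|^{1/2}=o(\sqrt p/\tau)$. Gaussian concentration gives, except with probability $o(1/p)$,
$$\|\beta\|_1^2=(1+o(1))\frac{2pb_0^2}{\pi\tau^2}.$$
Now use (5), $a_0^2/b_0^2=(1-c^2)/2$ and $2+\phi=(3+c)/(1+c)$, and take a union bound over $i$. ∎

The hypothesis on $\Sigma$ holds whenever the variances and $\|\Sigma^{-1}\|$ are bounded, with any number of common factors. Since the conclusion is simultaneous, it covers rows selected from the data. A market factor keeps the volatility of the equally weighted portfolio of order one, while every $\alpha_i$ has volatility of order $p^{-1/2}$.

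**Theorem 12 (Volatility for $p>T$).** Let $c$ stay in a compact subset of $(1,\infty)$ as $T\to\infty$. Let $\Sigma=\tau^2(I+\Sigma_F)$, where $\Sigma_F\succeq0$ has bounded rank and its non-zero eigenvalues, if any, tend to infinity. Fix $i$ with $\sigma_i/\tau$ bounded, and put $\omega=(1-1/c)^2\tau^2/\sigma_i^2$. Then
$$s_{\rm tr}^2(i)\simeq\frac{\pi\tau^2}{p}\,\frac{c-1}{1+\omega},\qquad s_{\rm te}^2(i)\simeq\frac{\pi\tau^2}{2p}\,\frac{c(1-\omega)}{1+\omega}.$$

*Proof.* Take $\tau=1$ and write $\|z\|_\Sigma^2=z^\top\Sigma z$. Let $E$ have rows $\varepsilon_t^\top$, $t\in[n]$. The vector $\beta=\tilde\Pi_i^\top$ is the shortest solution of $E\beta=d$, where $d=\sigma_iDx$.

Let $\mathcal F$ be the span of $\mathbf 1_i$ and the range of $\Sigma_F$, and split $\beta=\beta'+\beta''$ along $\mathcal F\oplus\mathcal F^\perp$. The restriction $E_2$ of $E$ to $\mathcal F^\perp$ is standard Gaussian and independent of $(d,E|_{\mathcal F})$. For a given $\beta'$, the shortest admissible $\beta''$ has
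$$\|\beta''\|^2=(d-E\beta')^\top(E_2E_2^\top)^{-1}(d-E\beta').$$
For a fixed unit vector $o$, the reciprocal of $o^\top(E_2E_2^\top)^{-1}o$ is chi-squared with $p-\dim\mathcal F-n+1$ degrees of freedom. The vectors $d-E\beta'$ lie in a space of bounded dimension that is independent of $E_2$. Their entries for $t\ge2$ are $\varepsilon_{t+1,i}-(\mathbf 1_i+\beta')^\top\varepsilon_t$. Polarisation and the law of large numbers give, uniformly in $\beta'\in\mathcal F$,
$$\|\beta''\|^2\simeq\frac{\sigma_i^2+\|\mathbf 1_i+\beta'\|_\Sigma^2}{c-1}.\tag{22}$$

Add $\|\beta'\|^2$ to the right side of (22). The resulting quadratic has a bounded minimum, attained at $\beta^*=-\Sigma\{\Sigma+(c-1)I\}^{-1}\mathbf 1_i$. It exceeds that minimum by at least $\|\beta'-\beta^*\|_\Sigma^2/(c-1)$. Hence the actual $\beta'$ satisfies $\|\beta'-\beta^*\|_\Sigma=o_P(1)$.

Let $z$ be the projection of $\mathbf 1_i$ onto the range of $\Sigma_F$. The assumptions give $\|z\|\to0$ and $\|z\|_\Sigma^2=\sigma_i^2-1+o(1)$. They also give $\beta^*=-z-(\mathbf 1_i-z)/c$ up to $o(1)$ in $\|\cdot\|_\Sigma$. Therefore
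$$\|\beta'\|_1=o_P(\sqrt p),\qquad\|\beta'\|_\Sigma^2\simeq\sigma_i^2-1+c^{-2},\qquad\|\beta''\|^2\simeq\frac{\sigma_i^2(1+\omega)}{c-1}.$$
Adding the last two gives $\beta^\top\Sigma\beta\simeq\sigma_i^2c(1-\omega)/(c-1)$.

The direction of $\beta''$ is uniform in a subspace of bounded codimension, so $\|\beta\|_1^2\simeq(2p/\pi)\|\beta''\|^2$. Finally $\|E\beta\|^2/n=\|d\|^2/n\simeq2\sigma_i^2$. Taking ratios completes the proof. ∎

### 3.3 Example and insight

At $p=405$ and $T=374$ we have $\omega<0.006$. The formulas of Theorem 12 give $s_{\rm tr}\approx0.025\tau$ and $s_{\rm te}\approx0.065\tau$. Their ratio is about 2.55 for every covariance allowed there.

| Portfolio | Training | Testing |
|---|---:|---:|
| No cointegration, Theorem 12 with $\tau=17$ | 0.4 | 1.1 |
| Yang and Shestopaloff (2023), portfolio 1 | 0.4 | 1.1 |
| Yang and Shestopaloff (2023), portfolio 2 | 0.3 | 1.1 |
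| Yang and Shestopaloff (2023), portfolio 3 | 0.9 | 1.0 |
| Index, as reported there | 18.4 | 10.8 |

We chose $\tau=17$ to match the testing column and did not estimate it from data. The reported portfolios are also penalised and use different preprocessing. The table therefore does not show that they are spurious. It shows that volatilities of this size arise without cointegration when idiosyncratic risk is comparable to index risk.

## 4 Conclusion

### 4.1 Discussions

Theorem 8 concerns tests that see only the training path. It excludes consistent separation, and we do not claim that the total variation distance between $V$ and $Z$ vanishes. Tests that use the whole panel remain available. So do unit root tests on the portfolio's *level* in the testing period, since that level is exactly a Gaussian random walk given the training data.

Our results assume Gaussian innovations, rank zero and no intercept. Lemma 10 covers the first column of the penalised estimate. The later columns, a positive true rank, and the regime $p\to\infty$ with $p/T\to0$ are left open.

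### 4.2 Contribution

First, we identify the series produced by a spurious high dimensional error correction equation. It is an explicit stationary ARMA(2,1) process that depends only on $p/T$, up to bounded total squared error.

Secondly, an exact finite-sample law gives a quantitative contiguity bound, which covers all diagnostics of the training path at once.

Lastly, the volatility formulas supply a benchmark without cointegration against which stable portfolios can be judged.

## A Technical appendix

### A.1 Derivation of Lemma 4

Condition on $\xi$, with $x$ and $y$ linearly independent, as holds almost surely. For a coefficient vector $(a,bu)$ put $\eta=Wu$ and $\rho=L^\top\{x-L(ae+b\eta)\}$. The normal equations are $[e,W]^\top\rho=0$. Their Jacobian in the $p$ coefficients has absolute value
$$\mathcal D=\det\big([e,W]^\top L^\top L[e,W]\big).$$
Almost surely they have one solution, at which $b>0$ and $\rho\ne0$. The joint law of $(W,\hat a,\hat b,u)$ is thus
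$$\psi(W)\,\mathcal D\,\delta(e^\top\rho,W^\top\rho)\,b^{p-2}\,dW\,da\,db\,du,$$
where $du$ is surface measure on the unit sphere of $\mathbb R^{p-1}$.

Rotate the columns of $W$ into $[\eta,W']$. The integrand no longer depends on $u$, which contributes the area $2\pi^{(p-1)/2}/\Gamma(\frac{p-1}2)$. The vector $\rho$ does not involve $W'$. Integrating against $\psi(W')\delta(W'^\top\rho)$ therefore gives $(2\pi\|\rho\|^2)^{-(p-2)/2}\,\mathbb E\mathcal D$, where the $p-2$ columns of $W'$ are now independent standard Gaussian vectors in $\rho^\perp$.

To compute $\mathbb E\mathcal D$, let $\Lambda^k$ denote the $k$-th exterior power, and let $\iota_\rho:\Lambda^{p-1}\mathbb R^n\to\Lambda^{p-2}\mathbb R^n$ be the adjoint of multiplication by $\rho$. Define
$$\mathcal N(e,\eta,\rho)=m_p^{-1/2}\,\big\|\,\mathsf w\mapsto(\Lambda^pL)(e\wedge\eta\wedge\iota_\rho\mathsf w)\,\big\|_F .$$
This is the norm of a trilinear expression, hence a seminorm in each argument. Exterior multiplication by a vector has operator norm at most its length, and $\|\Lambda^pL\|_F^2=m_p$ by Cauchy–Binet. So $\mathcal N\le\|e\|\|\eta\|\|\rho\|$.

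Let $\mathsf w'$ be the exterior product of the columns of $W'$. Then $\mathcal D=\|(\Lambda^pL)(e\wedge\eta\wedge\mathsf w')\|^2$. In an orthonormal basis of $\rho^\perp$, the maximal minors of $W'$ are uncorrelated with second moment $(p-2)!$. Hence $\mathbb E\,\mathsf w'\mathsf w'^\top$ is $(p-2)!$ times the projection onto $\Lambda^{p-2}(\rho^\perp)$. That projection is $\iota_\rho\iota_\rho^\top/\|\rho\|^2$, so
$$\mathbb E\mathcal D=(p-2)!\,m_p\,\mathcal N^2/\|\rho\|^2 .$$

Now adjoin an independent $\chi^2_p$ variable $s$, with density $s^{(p-2)/2}e^{-s/2}/\{2^{p/2}\Gamma(p/2)\}$. By the duplication formula,
$$\frac{2\pi^{(p-1)/2}\,(p-2)!}{\Gamma(\frac{p-1}2)\,(2\pi)^{(p-2)/2}\,2^{p/2}\,\Gamma(\frac p2)}=1 .$$
The law of $(\eta,\hat a,\hat b,s)$ is therefore
$$\Big(\frac{b\sqrt s}{\|\rho\|}\Big)^{p-2}\frac{m_p\mathcal N^2}{\|\rho\|^2}\,\psi(\eta)e^{-s/2}\,\delta(e^\top\rho,\eta^\top\rho)\,d\eta\,da\,db\,ds .$$

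Replace $s$ by $\lambda=\|\rho\|/(b\sqrt s)$, which defines $\hat\lambda$. Since $|ds|=2s\,d\lambda/\lambda$, the factor before $\psi(\eta)$ becomes $2\lambda^{-p-1}m_p\mathcal N^2/b^2$.

Next replace $\eta$ by $g=\eta-\rho/(\lambda b)$. This map is affine with determinant $\det(I+K/\lambda)$. On $\eta^\top\rho=0$ we have $\|g\|^2=\|\eta\|^2+s$, so $\psi(\eta)e^{-s/2}=\psi(g)$. The fit $v=L(ae+b\eta)$ satisfies $(I+K/\lambda)(x-v)=x-ay-bLg$, which says that $v=v^\theta$.

By (9), $\delta(e^\top\rho,\eta^\top\rho)=b\,\delta(F_1,F_2)$. Collecting the factors gives (11). At the solution of (10), the Jacobian of $(F_1,F_2)$ in $(a,b)$ has absolute value
$$(y^\top Hy)(2k_2b-k_1)=(y^\top Hy)(k_0+k_2b^2)/b>0 .$$
Eliminating $(a,b)$ gives (12). ∎

### A.2 Derivation of (13)

Expanding $\det(I+K/\lambda)$ shows that $q(\lambda)$ is the probability that independent Bernoulli variables with means $1/(1+\lambda\ell_j)$ sum to $p$. Their sum has variance $\operatorname{tr}(GH)$. Comparing a monotone function with its Riemann sum, its mean is
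$$\operatorname{tr}G=\frac n\pi\int_0^\pi\frac{dz}{1+\lambda(2-2\cos z)}+O(1)=\frac n{\sqrt{1+4\lambda}}+O(1).$$
At $\lambda_0$ this equals $nc+O(1)=p+O(1)$.

Put $h(t)=-\log q(e^t)$ and $t_0=\log\lambda_0$. Then $h'=p-\operatorname{tr}G$ and $h''=\operatorname{tr}(GH)\in(0,n/4]$. We have $h'(t_0)=O(1)$, and the eigenvalues $\ell_j\ge1$ give $h''\ge\gamma n$ for $|t-t_0|\le1$. By convexity,
$$h(t)-h(t_0)\ge\gamma n\min\{(t-t_0)^2,|t-t_0|\}-C\quad\text{for all }t.\tag{23}$$
Also $h(t)-h(t_0)\le C$ when $|t-t_0|\le n^{-1/2}$.

The characteristic function of the Bernoulli sum at $z$ has modulus at most $\exp\{-\operatorname{tr}(GH)(1-\cos z)\}$. Fourier inversion gives $q(\lambda_0)\le C/\sqrt n$, and (23) extends this bound to every $\lambda$.

In the variable $t$, the measure $\mathcal Z\nu$ has density $q(\lambda)(1+4\lambda)^3/\lambda$. The factor multiplying $q$ lies between $1$ and $Ce^{2|t-t_0|}$. Integrating the two bounds on $h$ shows that $\mathcal Z$ is of exact order $q(\lambda_0)/\sqrt n$, so $\mathcal Z\le C/n$. Finally, $|\lambda-\lambda_0|\ge M/\sqrt n$ implies $|t-t_0|\ge\gamma M/\sqrt n$ when $M\le\sqrt n$. Integrating (23) over this range gives the tail bound. ∎

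## References

Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. *Annals of Statistics* 50, 1593–1617.

Chang, J., Ding, Y., Shi, Z. and Zhang, B. (2026). Zero variance portfolio. arXiv:2602.19462.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: Risk underestimation. *Annals of Statistics* 38, 3487–3566.

Granger, C. W. J. and Newbold, P. (1974). Spurious regressions in econometrics. *Journal of Econometrics* 2, 111–120.

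Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics* 50, 949–986.

Kwiatkowski, D., Phillips, P. C. B., Schmidt, P. and Shin, Y. (1992). Testing the null hypothesis of stationarity against the alternative of a unit root. *Journal of Econometrics* 54, 159–178.

Liang, C. and Schienle, M. (2019). Determination of vector error correction models in high dimensions. *Journal of Econometrics* 208, 418–441.

Onatski, A. and Wang, C. (2018). Alternative asymptotics for cointegration tests in large VARs. *Econometrica* 86, 1465–1478.

Phillips, P. C. B. (1986). Understanding spurious regressions in econometrics. *Journal of Econometrics* 33, 311–340.

Phillips, P. C. B. and Ouliaris, S. (1990). Asymptotic properties of residual based tests for cointegration. *Econometrica* 58, 165–193.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

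Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *Conference on Learning Theory*, 1683–1709.

Yang, P. R. and Shestopaloff, A. Y. (2023). Bayesian analysis of high dimensional vector error correction model. arXiv:2312.17061.
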